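# The storage price of network-decentralised control: a multi-scale saturated solution and a nearly matching lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks in which decision agents set bounded flows, while information agents hold buffers that accumulate the violation of linear constraints. We ask how large the buffers must be when information travels one hop per time step. The demand may vary arbitrarily, provided that at each step it could be met with a relative margin $\varepsilon$ on all flow bounds. Each buffer is measured in units of the flow capacity attached to it, so that a centralised controller needs at most one unit. For every constraint matrix, with $N$ rows and columns in total, we give an explicit saturated mechanism that needs $O(\varepsilon^{-1}\log^2(NH/\varepsilon))$ units, where $H$ is the smaller of the horizon and a condition number of the matrix. For a normalised separable strongly convex cost, its long-run average exceeds that of the step-by-step optimum with margin $\varepsilon$ by at most $2\varepsilon$. If agents also know the model and relay past demands, the dependence on $H$ disappears. Conversely, for large $N\ge\varepsilon^{-4}$, there are matrices on which every decentralised strategy needs $\Omega\big(\varepsilon^{-1}\log^2N/\log^2(\varepsilon^{-1}\log N)\big)$ units. For a fixed margin, the worst-case storage is therefore $(\log N)^{2+o(1)}$.

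## 1 Introduction and Motivation

In water, production and data networks, any mismatch between flows and demand is absorbed by buffers. The amount of storage needed to face an unknown demand is thus a basic design question (Blanchini, Rinaldi & Ukovich 1997). It is particularly pressing for decentralised controllers, which must act before news of a distant change has reached them.

Decentralised strategies that keep the buffers bounded have long been available (Blanchini, Miani & Ukovich 2000). Bauso et al. (2013) and Blanchini et al. (2019) showed that, under a constant demand, an explicit saturated feedback also drives the flows to the solution of a separable convex programme. In that scheme the buffer levels act as Lagrange multipliers. As we show in Section 5.2, its discrete-time version may then need storage that is linear in the length of a plain chain, and exponential for other matrices with two non-zero entries per row. Related queue-based and primal-dual methods handle time-varying data (Aiello et al. 2000; Neely 2010; Yi et al. 2020), with bounds that grow polynomially with the size of the network, the size of the multipliers, or the horizon.

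Much smaller bounds are known in two special settings. For single-destination forwarding on paths and trees, logarithmic buffers are necessary and sufficient for local protocols (Dobrev et al. 2017; Patt-Shamir & Rosenbaum 2017; Rosenbaum 2022). In clock synchronisation, where each constraint is a difference of two variables, the optimal skew between neighbours is logarithmic in the diameter (Lenzen, Locher & Wattenhofer 2010). For a *fixed* demand, iterative methods reduce the largest constraint violation at a rate that does not depend on conditioning (Sherman 2017; Jambulapati & Tian 2023; Li & Saranurak 2025). To the best of our knowledge, no polylogarithmic storage bound was known for general matrices and arbitrarily varying demands.

In this paper we answer the storage question, up to a lower-order factor, in the architecture of Blanchini et al. (2019). There are $N$ agents, the data are normalised as in Section 2, and the demand is feasible at each step with margin $\varepsilon$. Our results are as follows.

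- An explicit saturated mechanism, with one exchange of messages per plant step, needs storage $O(\varepsilon^{-1}L^2)$. Here $L$ is logarithmic in $N/\varepsilon$ and in the smaller of the horizon and a condition number. Each message consists of $O(L)$ numbers.
- Its long-run average cost exceeds that of the step-by-step optimum with margin $\varepsilon$ by at most $2\varepsilon$. No bound on the rate of change of the demand is required.
- If agents also know the model and relay past demands, storage $O(\varepsilon^{-1}\log^2(N/\varepsilon))$ suffices for every matrix and for all time.
- For large $N\ge\varepsilon^{-4}$, this is optimal in the worst case up to a factor $O(\log^2(\varepsilon^{-1}\log N))$, even with unlimited memory and message length. In particular, the logarithmic bounds for trees and clocks do not extend to general constraints.

Several ingredients come from earlier work. Each layer of the mechanism combines the area-convex coupling of Sherman (2017), in the form used by Jambulapati & Tian (2023), with the optimistic prediction of Rakhlin & Sridharan (2013). The cost is handled by a drift-plus-penalty argument (Neely 2010). The lower bound hides changes from distant agents at several scales, as in Fan & Lynch (2006) and Lenzen, Locher & Wattenhofer (2010), and pushes orthogonally to the current error, as in balancing games (Spencer 1977). The new elements are a cascade that lets all time scales share the same capacity, and a construction that forces them to compete for it.

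## 2 Main Assumptions and Problem Statement

We consider the system

$$\xi(k+1)=\xi(k)+Bu(k)-w(k),\qquad \xi(0)=0,\qquad u(k)\in\mathcal U=[-1,1]^m, \tag{1}$$

where $B\in\mathbb R^{n\times m}$, $w$ is the demand, and $\xi$ is the deviation of the buffers from their nominal levels. Equivalently, $\xi$ is the cumulative violation of $Bu=w$. We put $N=n+m$ and write $\|\cdot\|$ for the maximum norm. The cost of a step is $f(u)=\sum_j f_j(u_j)$.

**Assumption 1** *Each $f_j:\mathbb R\to\mathbb R$ is continuously differentiable and strongly convex, and $\sum_j\max_{[-1,1]}|f_j'|\le1$.*

**Assumption 2** *$B$ has no zero column, and $\sum_j|B_{hj}|\le1$ for every row $h$.*

**Assumption 3 (Margin)** *For a given $\varepsilon\in(0,1/2]$ and all $k\ge0$, $w(k)\in B\,\mathcal U_\varepsilon$, where $\mathcal U_\varepsilon=(1-\varepsilon)\mathcal U$.*

The unit box and the numerical bounds in Assumptions 1 and 2 are normalisations. They are obtained by centring and scaling each variable, scaling each row, and scaling the cost. They give $|f(a)-f(b)|\le\|a-b\|$ on $\mathcal U$. The modulus of strong convexity enters none of our bounds. Assumption 3 is a uniform Slater condition, and demands that satisfy it are called *admissible*.

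Our benchmark for the cost is the step-by-step optimum

$$v(k)=\arg\min\{f(u):\ u\in\mathcal U_\varepsilon,\ Bu=w(k)\}. \tag{2}$$

There is one *decision agent* per column and one *information agent* per row. Agents $j$ and $h$ are adjacent if $B_{hj}\ne0$. Agent $h$ learns $w_h(k)$ after $u(k)$ has been applied. Let $\mathrm{dist}(j,h)$ be the number of decision agents other than $j$ on a shortest path from $j$ to $h$. It is zero for adjacent agents, and infinite if there is no path.

**Definition 2.1** *A strategy is* network-decentralised *if each $u_j(k)\in[-1,1]$ is a function of the values $w_h(l)$ with $l<k-\mathrm{dist}(j,h)$. Its* storage *is the supremum of $\|\xi(k)\|$ over all $k$ and all admissible demands.*

This definition covers every deterministic algorithm with one exchange between adjacent agents per step. For comparison, the centralised choice $u(0)=0$, $u(k)=v(k-1)$ gives $\xi(k)=-w(k-1)$, hence storage at most one.

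**Problem 1** *Determine the worst case $\beta^*(N,\varepsilon)$, over all matrices with $n+m\le N$ satisfying Assumption 2, of the infimum storage of network-decentralised strategies. Find an explicit strategy that approaches it with a nearly optimal cost.*

## 3 Preliminaries

Products, quotients, squares and scalar functions of vectors are taken componentwise. So is the absolute value $|A|$ of a matrix. We denote by $\mathrm{sat}$ the projection onto $\mathcal U$, and put $\phi_j=(f_j')^{-1}$. The condition number that we use is

$$\chi(B)=\max_{r\in\mathrm{range}\,B,\ \|r\|\le1}\ \min\{\|x\|:\ Bx=r\}.$$

Fix an integer $L$ and three parameters by

$$2^L\ge\frac{256N}{\varepsilon},\qquad \gamma=\frac{\varepsilon}{400L},\qquad \omega=e^{-5L},\qquad \Gamma=\frac{8L}{\gamma}. \tag{3}$$

Then $L\ge10$ and $\gamma\le1/8000$. For $z\in\mathbb R^m$, define

$$\Psi(z)=\frac\omega\gamma\sum_j\cosh(\gamma z_j),\qquad \psi(z)=\nabla\Psi(z)=\omega\sinh(\gamma z).$$

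**Lemma 3.1** *Let $\hat v\in\mathcal U$ and $p,g,d\in\mathbb R^m$, with $d>0$. Then*

$$u=\mathrm{sat}[p/d]\ \Longrightarrow\ (du-p)^\top(u-\hat v)\le0, \tag{4}$$

$$u=\mathrm{sat}[\phi(-g)]\ \Longrightarrow\ f(u)-f(\hat v)\le-g^\top(u-\hat v). \tag{5}$$

**Proof.** A scalar convex function is minimised over an interval at the projection of its unconstrained minimiser. Hence the first vector minimises $\sum_j(d_ju_j^2/2-p_ju_j)$ over $\mathcal U$, and (4) is its optimality condition. The second vector minimises $f(u)+g^\top u$ over $\mathcal U$. ∎

**Lemma 3.2** *Let $G=\gamma\Psi(z)$. If $\|a-z\|\le2$ and $\|b-z\|\le2$, then*

$$\|\psi(a)-\psi(b)\|_1\le1.01\,\gamma\,G\,\|a-b\|. \tag{6}$$

*Moreover,*

$$\psi(z)^\top z-\Psi(z)\ge\frac{3L}{\gamma}\big(G-me^{-L}\big). \tag{7}$$

**Proof.** Inequality (6) follows from the mean value theorem and $\cosh(t+t')\le e^{|t'|}\cosh t$. For (7), it suffices to show that $t\sinh t-\cosh t\ge3L(\cosh t-e^{4L})$. If $|t|\ge4L$, this holds because $t\tanh t-1\ge3L$. Otherwise, the left side is at least $-1$ and the right side is below $-1$. ∎

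## 4 Main Results

### 4.1 The multi-scale saturated mechanism

The agents run $L$ virtual copies of the network, called *layers* and indexed by a superscript $s=1,\dots,L$. Layer $s$ serves the demand averaged over about $2^s$ steps. Its flows have inertia and are tied to those of the neighbouring layers by local nonlinear springs. The real flow $u^0=u$ is tied to layer 1.

Let $J=[\,I\ \ {-I}\,]^\top\in\mathbb R^{2n\times n}$ and $A=JB$.

**Information dynamics.** For $s=1,\dots,L$,

$$w^s(k+1)=w^s(k)+2^{-s}\big(w(k)-w^s(k)\big), \tag{8a}$$

$$\xi^s(k+1)=\xi^s(k)+Bu^s(k)-w^s(k), \tag{8b}$$

$$y^s(k)=\omega e^{2s}\exp\!\Big(\gamma J\big[\xi^s(k)+Bu^s(k-1)-w^s(k)\big]-2\gamma^2|A|\big(u^s(k-1)\big)^2\Big). \tag{8c}$$

**Decision strategy.** For $s=1,\dots,L$,

$$x^s(k+1)=x^s(k)+2^{-s}\big(u^{s-1}(k)-u^s(k)\big),\qquad g^s(k)=\psi\big(x^s(k)\big), \tag{9a}$$

$$d^s(k)=4\gamma|A|^\top y^s(k), \tag{9b}$$

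$$u^s(k)=\mathrm{sat}\!\left[\frac{d^s(k-1)u^s(k-1)-A^\top y^s(k)+g^s(k)-g^{s+1}(k)}{d^s(k)}\right]. \tag{9c}$$

The flow applied to the plant is

$$u(k)=\mathrm{sat}\big[\phi(-g^1(k))\big]. \tag{10}$$

The states $w^s,\xi^s,x^s$ vanish for $k\le0$, and all flows and demands vanish for $k<0$. The last force $g^{L+1}$ is specified in the theorems. Note that $d^s>0$, since $B$ has no zero column.

**Remark 4.1** *Information agent $h$ computes two entries of each $y^s$ and sends them to its neighbours. Decision agent $j$ then computes and returns the $j$th entry of each flow. Apart from $\varepsilon$ and $L$, they use only their own data. Formula (10) is the saturated law of Blanchini et al. (2019), with $g^1$ in place of $B^\top\xi$.*

**Theorem 4.1** *Under Assumptions 1–3, the mechanism (8)–(10) with parameters (3) and $g^{L+1}=0$ satisfies*

$$\|\xi(k)\|\le\frac{10^4L^2}{\varepsilon},\qquad \sum_{l<k}f(u(l))\le\sum_{l<k}f(v(l))+2\varepsilon k+1 \tag{11}$$

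*for all $k\le2^L$. If also $2^L\ge2\chi(B)$, then (11) holds for all $k$.*

The condition number can be removed by anchoring the slowest layer to a delayed solution of (2).

**Theorem 4.2** *Under Assumptions 1–3, take $L=\lceil\log_2(256N/\varepsilon)\rceil$. Put $u^{L+1}(k)=v(k-2^L)$, and define $g^{L+1}$ by (9a) with $s=L+1$. The resulting strategy is network-decentralised, and it satisfies (11) for every $B$ and all $k$.*

The strategy of Theorem 4.2 complies with Definition 2.1, because $v_j$ depends only on the demands in the connected component of $j$, where all distances are below $2^L$. Unlike that of Theorem 4.1, it requires the agents to know $B$ and $f$, to relay demands, and to solve (2).

### 4.2 Proof of the storage and cost bounds

We first establish an energy inequality for a single layer. Given a reference sequence $\hat v(k)$, define

$$\tilde y^s(k)=\omega e^{2s}\exp\!\big(\gamma J\xi^s(k+1)-2\gamma^2|A|(u^s(k))^2\big),$$

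$$\sigma^s(k)=|A|\big(u^s(k)-u^s(k-1)\big)^2,\qquad Y^s(k)=\|y^s(k)\|_1,$$

$$E^s(k)=\frac1\gamma\mathbf 1^\top\tilde y^s+(d^su^s)^\top(u^s-\hat v)+\frac\gamma2(y^s)^\top\sigma^s .$$

Here and below, an omitted time argument is $k$.

**Lemma 4.1** *If $k\ge0$ and $\hat v(k)\in\mathcal U$, then*

$$\omega e^{\gamma\|\xi^s(k+1)\|}\le E^s(k)\le1.1\,Y^s/\gamma, \tag{12}$$

$$\begin{aligned}E^s(k)-E^s(k-1)\le{}&(y^s)^\top J(B\hat v-w^s)+(g^s-g^{s+1})^\top(u^s-\hat v)\\&+4.1\,\gamma\,Y^s\,\|\hat v(k)-\hat v(k-1)\|.\end{aligned} \tag{13}$$

**Proof.** Drop the layer index, and let a subscript "$-$" denote time $k-1$. Put

$$p=du,\qquad a=J(Bu_--w),\qquad \eta=2\gamma|A|\big((u)^2-(u_-)^2\big),\qquad \delta=A(u-u_-)-\eta .$$

By Assumption 2 and the Cauchy–Schwarz inequality, componentwise,

$$|a|\le2,\qquad \sigma\le4,\qquad |\eta|\le4\gamma\sqrt\sigma,\qquad |\delta|\le1.01\sqrt\sigma .$$

The definitions give

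$$\tilde y=ye^{\gamma\delta},\qquad \tilde y_-=ye^{-\gamma a},\qquad y_-=ye^{-\gamma(a+\delta_-)} .$$

These three vectors are therefore within $1\%$ of $y$. The last two terms of $E$ have total magnitude at most $10\gamma Y$. Hence $\mathbf 1^\top\tilde y\le E\le1.1Y/\gamma$, which implies (12).

For $|t|\le0.1$, we have $1+t+0.4t^2\le e^t\le1+t+0.6t^2$. Since $a+\delta=J(Bu-w)-\eta$, it follows that

$$\frac1\gamma\mathbf 1^\top(\tilde y-\tilde y_-)\le y^\top\big(J(Bu-w)-\eta+0.6\gamma\delta^2-0.4\gamma a^2\big). \tag{14}$$

Next, apply (4) to (9c), and use the identity $p_-^\top(u-u_-)=y_-^\top(\eta-2\gamma\sigma)$. This gives

$$\begin{aligned}p^\top(u-\hat v)-p_-^\top(u_--\hat v_-)\le{}&(g^s-g^{s+1}-A^\top y)^\top(u-\hat v)\\&+y_-^\top(\eta-2\gamma\sigma)-p_-^\top(\hat v-\hat v_-).\end{aligned} \tag{15}$$

Add (14), (15) and the increment of $\frac\gamma2y^\top\sigma$. Since $\|p_-\|_1\le4.1\gamma Y$, we obtain (13) plus the sum of the entries of

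$$R=(y_--y)\eta+\gamma y\big(0.6\delta^2-0.4a^2+\tfrac12\sigma\big)-\gamma y_-\big(2\sigma+\tfrac12\sigma_-\big).$$

The first term of $R$ satisfies

$$(y_--y)\eta\le1.01\gamma y\,(|a|+1.01\sqrt{\sigma_-})\,4\gamma\sqrt\sigma\le0.01\gamma y\,(a^2+\sigma+\sigma_-).$$

Therefore

$$R\le\gamma y\big[(0.01-0.4)a^2+(0.01+0.62+0.5-1.98)\sigma+(0.01-0.49)\sigma_-\big]\le0 .\qquad∎$$

**Proof of Theorems 4.1 and 4.2.** Let $S$ be the number of springs: $S=L$ in Theorem 4.1 and $S=L+1$ in Theorem 4.2.

*Step 1: auxiliary variables.* These variables serve only in the analysis, and all recursions start from zero.

Put $v^0=v$. For $1\le s\le L$, let $v^s$ be the state of the filter (8a) driven by $v$. Then

$$Bv^s=w^s,\qquad v^s\in\mathcal U_\varepsilon,\qquad \|v^s(k)-v^s(k-1)\|\le2^{1-s}(1-\varepsilon).$$

If $S=L+1$, put $v^{L+1}=u^{L+1}$. For $1\le s\le S$, define

$$r^s=(u^{s-1}-v^{s-1})-(u^s-v^s),\qquad z^s(k+1)=z^s(k)+2^{-s}r^s(k).$$

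The sum $\sum_{l<k}(v(l)-v^s(l))$ vanishes for $s=0$. It equals $2^sv^s(k)$ for $1\le s\le L$, and has norm at most $2^L$ for $s=L+1$. Since $2^s(x^s-z^s)$ is the difference of two consecutive such sums,

$$\|x^s-z^s\|\le\tfrac32,\qquad \|r^s\|\le4,\qquad \|z^s(k+1)-z^s(k)\|\le2^{2-s}. \tag{16}$$

If $S=L$, we still need a variable $z^{L+1}$. Let $\pi(k)$ be a solution of least norm of $B\pi=\xi^L(k)$, and set

$$z^{L+1}(k+1)=(1-2^{-L})z^{L+1}(k)+2^{-L-1}\big(u^L-v^L+2^{-L}\pi\big). \tag{17}$$

Because $\xi^L(k)=B\sum_{l<k}(u^L(l)-v^L(l))$, this solution exists and satisfies $\|\pi(k)\|\le\min\{2k,\ \chi(B)\|\xi^L(k)\|\}$.

In both cases, with $\xi^0=\xi$ and $\xi^{L+1}=0$, induction on $k$ gives

$$2^sBz^s=\xi^{s-1}-\xi^s,\qquad 1\le s\le L+1. \tag{18}$$

We choose the references

$$\hat v^s=v^s-\lambda_sz^{s+1},\qquad \lambda_s=\frac\varepsilon\Gamma\Big(1-\frac s{2L}\Big),\qquad 0\le s\le L,$$

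and put $\lambda_{L+1}=0$, $z^{L+2}=0$. With $E^s$ built on $\hat v^s$, the Lyapunov function is

$$V(k)=\sum_{s=1}^LE^s(k)+\sum_{s=1}^S2^s\Psi\big(z^s(k+1)\big).$$

*Step 2: the induction hypothesis.* Let $\alpha=\gamma^22^{-L}/3$. We show by induction on $k$ that

$$V(k-1)\le3/\alpha,\qquad \max_{1\le s\le L}\|\xi^s(l)\|\le\Gamma,\qquad \max_{1\le s\le S}\|z^s(l)\|\le\Gamma\qquad(l\le k). \tag{19}$$

This holds at $k=0$, since $V(-1)\le3Ne^{-3L}/\gamma\le1$.

Assume (19) at time $k$. If $S=L$, either hypothesis of Theorem 4.1 gives $\|\pi(l)\|\le2^{L-1}\Gamma$ for $l\le k$. Then (17) keeps $\|z^{L+1}\|\le\Gamma/2$, with increments of norm at most $2^{-L}\Gamma$. In both cases we conclude that $\hat v^s(k)\in\mathcal U$ for $0\le s\le L$, and that

$$\|\hat v^s(k)-\hat v^s(k-1)\|\le2^{1-s}(1-\varepsilon)+2^{-s}\varepsilon\le2^{1-s},\qquad 1\le s\le L .$$

*Step 3: the energy balance.* Add (13) over all layers to inequality (5), taken with $g=g^1$ and $\hat v=\hat v^0$. The terms containing the spring forces sum to

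$$-\sum_{s=1}^S(g^s)^\top\big(r^s+\lambda_{s-1}z^s-\lambda_sz^{s+1}\big).$$

By convexity, the $s$th spring term of $V$ increases by at most $\psi(z^s(k+1))^\top r^s$. Put $G^s=\gamma\Psi(z^s(k))$. From (6), (16) and $\|\lambda_{s-1}z^s-\lambda_sz^{s+1}\|\le2\varepsilon\le1$, we get

$$\big(\psi(z^s(k+1))-g^s\big)^\top r^s+\big(\psi(z^s)-g^s\big)^\top(\lambda_{s-1}z^s-\lambda_sz^{s+1})\le1.01\,(3.5\cdot4+1.5)\,\gamma G^s\le16\gamma G^s .$$

Consequently,

$$V(k)-V(k-1)+f(u)-f(\hat v^0)\le-\Sigma_1-\Sigma_2+16\gamma\sum_{s=1}^SG^s+8.2\gamma\sum_{s=1}^L2^{-s}Y^s, \tag{20}$$

where

$$\Sigma_1=\sum_{s=1}^S\psi(z^s)^\top(\lambda_{s-1}z^s-\lambda_sz^{s+1}),\qquad \Sigma_2=\sum_{s=1}^L\lambda_s(y^s)^\top Az^{s+1}.$$

*Step 4: dissipation in the springs.* Convexity gives $\psi(z^s)^\top(z^s-z^{s+1})\ge\Psi(z^s)-\Psi(z^{s+1})$. Summing by parts and discarding $\lambda_0\Psi(z^1)\ge0$, we find

$$\Sigma_1\ge\sum_{s=1}^S(\lambda_{s-1}-\lambda_s)\big[\psi(z^s)^\top z^s-\Psi(z^s)\big]-\lambda_S\Psi(z^{S+1}).$$

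Each difference $\lambda_{s-1}-\lambda_s$ is at least $\varepsilon/(2L\Gamma)$, and their sum is at most $\varepsilon/\Gamma$. The quantity $\lambda_S\Psi(z^{S+1})$ vanishes if $S=L+1$. If $S=L$, it is at most $\varepsilon me^{-L}/(16L)$, because $\|z^{L+1}\|\le\Gamma/2$. Thus (7) yields

$$\Sigma_1\ge75\gamma\sum_{s=1}^SG^s-\varepsilon me^{-L}. \tag{21}$$

*Step 5: dissipation in the layers.* Put $y^{L+1}=\omega e^{2L+2}\mathbf 1$ and $Y^{L+1}=\|y^{L+1}\|_1$. By (8c), componentwise,

$$\gamma J(\xi^s-\xi^{s+1})\ge\log(y^s/y^{s+1})+1.99 .$$

Let $c_s=2^{-s-1}\lambda_s/\gamma$. Then $c_s\ge12.5\gamma\,2^{-s}$ and $c_{s-1}\le2.2\,c_s$. Using (18) and the inequality $a\log(a/b)\ge a-b$, we obtain

$$\begin{aligned}\Sigma_2&\ge\sum_{s=1}^Lc_s\big(2.99\,Y^s-Y^{s+1}\big)\ge0.79\sum_{s=1}^Lc_sY^s-c_LY^{L+1}\\&\ge9.8\gamma\sum_{s=1}^L2^{-s}Y^s-\varepsilon ne^{-L}.\end{aligned} \tag{22}$$

*Step 6: conclusion.* By (12) and (16),

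$$V(k)\le\frac{2.2\cdot2^L}{\gamma}\Big(\sum_{s=1}^L2^{-s}Y^s+\sum_{s=1}^SG^s\Big).$$

Since $Ne^{-L}\le1$, inequalities (20)–(22) give

$$V(k)-V(k-1)+f(u(k))-f(\hat v^0(k))\le\varepsilon-\alpha V(k). \tag{23}$$

The cost varies by at most $2$ on $\mathcal U$. Hence $(1+\alpha)V(k)\le V(k-1)+3$, and so $V(k)\le3/\alpha$.

From $1/\varepsilon\le2^{L-9}$ and $L\ge10$, we have $3/\alpha\le6L^28^L\le e^{3L}$. All the terms of $V(k)$ are positive. By (12) and the definition of $\Psi$, both $\omega e^{\gamma\|\xi^s(k+1)\|}$ and $\omega e^{\gamma\|z^s(k+1)\|}$ are then at most $e^{3L}$. Both norms are therefore at most $8L/\gamma=\Gamma$, which closes the induction.

Finally, (18) gives $\|\xi\|=\|\xi^1+2Bz^1\|\le3\Gamma=9600L^2/\varepsilon$. The cost bound follows by summing (23), since $f(\hat v^0)\le f(v)+\varepsilon$, $V\ge0$ and $V(-1)\le1$. ∎

**Remark 4.2** *Suppose that the demand has margin $\varepsilon_0\ge\varepsilon$, and let $u^*(k)$ be the optimum over the whole box $\mathcal U$. Mixing $u^*(k)$ with a feasible point of $\mathcal U_{\varepsilon_0}$, with weight $\varepsilon/\varepsilon_0$ on the latter, shows that $f(v(k))\le f(u^*(k))+2\varepsilon/\varepsilon_0$. On an infinite horizon, the average excess over this stronger benchmark is thus at most $4\varepsilon/\varepsilon_0$.*

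### 4.3 A lower bound for all decentralised strategies

The two logarithms in (11) reflect two effects: the time scales must share the margin, and their contributions to a buffer add up. We now show that both effects can be forced together.

**Theorem 4.3** *Let $\varepsilon\in(0,1/2]$, and let $q\ge256\varepsilon$ be an integer. There is a matrix satisfying Assumption 2, with $N\le(q/\varepsilon)^{4q}$, on which every network-decentralised strategy has storage at least $q^2/(600\varepsilon)$.*

**Proof.** The symbols introduced in this proof are local to it. Put

$$K=\Big\lfloor\frac q{4\varepsilon}\Big\rfloor\ge64,\qquad \theta=\frac{2\pi}K,\qquad \rho=qK^2,\qquad T_s=\rho^{\,q+1-s}\ \ (0\le s\le q),\qquad D=6T_1 .$$

*Step 1: the matrix.* Let $X$ be an orthogonal sum of planes, one for each word of length less than $q$ over $\mathbb Z_K$. For $a\in\mathbb Z_K^q$ and $1\le s\le q$, let

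$$\nu_s(a)=(\cos\theta a_s,\ \sin\theta a_s),\qquad \nu_s^\perp(a)=(-\sin\theta a_s,\ \cos\theta a_s),$$

both placed in the plane of the word $(a_1,\dots,a_{s-1})$. Define

$$\mathcal F=\Big\{\sum_{s=1}^q\zeta_s\nu_s(a):\ a\in\mathbb Z_K^q,\ \zeta\in\{-1,0,1\}^q\Big\}.$$

The product $\langle\nu_s(a),\nu_{s'}^\perp(a')\rangle$ can be non-zero only if $s=s'$ is the first index at which $a$ and $a'$ differ. Hence, for all $a'$ and all choices of signs,

$$\Big|\Big\langle F,\sum_s\pm\nu_s^\perp(a')\Big\rangle\Big|\le1,\qquad F\in\mathcal F. \tag{24}$$

There are $D$ *sites*, $t=0,\dots,D-1$. The decision variables at site $t$ are the coordinates of a vector $b_t\in X$ and scalars $c_{t,F}$, $F\in\mathcal F$. The rows of $B$ are

$$\frac{c_{t,F}-\langle F,b_t\rangle}{3q}\quad\text{(site rows)},\qquad\qquad \frac{c_{t,F}-c_{t+1,F}}2,\ \ t<D-1\quad\text{(link rows)}.$$

Assumption 2 holds. Both $\dim X$ and $|\mathcal F|$ are at most $(3K)^q$, so $N\le24(3K\rho)^q\le(q/\varepsilon)^{4q}$.

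*Step 2: a random demand.* We use the times $0\le k<T_0$. For each level $s=1,\dots,q$, split time into *rounds* of length $T_s$, and the sites into *cells* of length $6T_s$. Rounds and cells are nested across levels. On the six equal segments of each cell, let

$$\kappa_s(t)=1,1,1,-1,-1,-1,\qquad \mu_s(t)=0,1,0,0,-1,0 .$$

Assign an independent uniform sign to each cell and round of each level. Let $\sigma_s(t,k)$ be the level-$s$ sign at $(t,k)$. Let $a_s(t,k)$ be the sum, modulo $K$, of the signs of the *earlier* rounds of the same cell. Write $\nu_s(t,k)=\nu_s(a(t,k))$, and likewise for $\nu_s^\perp$. These vectors are constant on each cell and round of level $s$. Put

$$F_t(k)=\sum_s\mu_s(t)\nu_s(t,k)\in\mathcal F,\qquad \bar b_t(k)=-\frac12\sum_s\sigma_s(t,k)\kappa_s(t)\nu_s^\perp(t,k),$$

$$\bar c_{t,F}(k)=\langle F,\bar b_t(k)\rangle-(1-\varepsilon)\,\mathbf 1_{\{F=F_t(k)\}} .$$

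The demand is $w=B(\bar b,\bar c)$. It is admissible, by (24) and because $\langle F_t(k),\bar b_t(k)\rangle=0$.

Fix a strategy with finite storage $\beta$, and put

$$e_t(k)=\sum_{l<k}\big(b_t(l)-\bar b_t(l)\big),\qquad Q=\frac1{DT_0}\sum_{t}\sum_{k<T_0}\big\langle F_t(k),\,e_t(k+1)-e_t(k)\big\rangle .$$

We estimate $Q$ from both sides.

*Step 3: the lower estimate.* During a round of level $q$, which lasts $\rho$ steps, $F=F_t(k)$ is constant and $\bar c_{t,F}=-(1-\varepsilon)$. Since $c_{t,F}\ge-1$, the sum of $c_{t,F}-\bar c_{t,F}$ over the round is at least $-\varepsilon\rho$. The buffer of the corresponding site row changes by at most $2\beta$. Therefore

$$Q\ge-\varepsilon-6q\beta/\rho . \tag{25}$$

*Step 4: the levels share the same buffers.* Combining $\rho$ link rows and two site rows gives

$$|\langle F,e_t(k)-e_{t+\rho}(k)\rangle|\le2\rho\beta+6q\beta\le3\rho\beta. \tag{26}$$

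This holds for all $F\in\mathcal F$, and hence on the convex hull of $\mathcal F$.

Let $M_s(t)=\sum_{i\ge0}\mu_s(t-i\rho)$, with $\mu_s=0$ at negative sites. Then $0\le M_s\le T_s/\rho$, and $M_s$ vanishes on the first and last segments of each cell. For a cell $I$ of level $s$, summation by parts gives

$$Z_I(k):=\sum_{t\in I}\mu_s(t)e_t(k)=\sum_{t\in I}M_s(t)\big(e_t(k)-e_{t+\rho}(k)\big).$$

By (26),

$$|\langle F,Z_I(k)\rangle|\le18\beta T_s^2,\qquad F\in\mathcal F. \tag{27}$$

Moreover, for each $t$, the vector $\sum_s(\rho M_s(t)/T_s)\,\nu_s(t,k)$ lies in the convex hull of $\mathcal F$. Let $\nu_I(k)$ be the value of $\nu_s(t,k)$ on $I$. Applying (26) at each site, we obtain

$$\sum_{s=1}^q\ \sum_{I\text{ of level }s}\frac{\langle\nu_I(k),Z_I(k)\rangle}{T_s}\le3\beta D. \tag{28}$$

*Step 5: one round.* Fix a cell $I$ and a round $[k_0,k_1)$ of level $s$, with sign $\sigma$ and vectors $\nu,\nu^\perp$. Condition on all the other signs.

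Before time $k_1$, no angle depends on $\sigma$. Flipping $\sigma$ adds to $\bar b_t$, during the round, a vector that is constant on each half of $I$. Thus, before $k_1$, the demand changes only at times $k\ge k_0$, and only in the link rows at the ends and at the middle of $I$.

These rows are at distance at least $T_s$ from the variables at the sites of $I$ where $\mu_s\ne0$. By Definition 2.1, those variables do not depend on $\sigma$ before $k_1$. There are $2T_s$ such sites, and $\mu_s\kappa_s=1$ at each of them. Hence $\langle\nu^\perp,Z_I(k_1)\rangle$ equals $\sigma T_s^2$ plus a term independent of $\sigma$, and

$$\mathbb E\big[\sigma\langle\nu^\perp,Z_I(k_1)\rangle\big]=T_s^2. \tag{29}$$

Let $\nu'=\cos\theta\,\nu+\sigma\sin\theta\,\nu^\perp$, which belongs to $\mathcal F$. The contribution of this cell and round to $DT_0Q$ is

$$\begin{aligned}\langle\nu,Z_I(k_1)-Z_I(k_0)\rangle={}&\big[\langle\nu',Z_I(k_1)\rangle-\langle\nu,Z_I(k_0)\rangle\big]\\&+(1-\cos\theta)\langle\nu,Z_I(k_1)\rangle-\sigma\sin\theta\,\langle\nu^\perp,Z_I(k_1)\rangle .\end{aligned} \tag{30}$$

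*Step 6: the upper estimate.* Level $s$ has $DT_0/(6T_s^2)$ pairs consisting of a cell and a round. We sum the three terms of (30) over all pairs and levels.

- The plane of $\nu$ is fixed during the $\rho$ rounds that make up a round of level $s-1$ (the whole horizon, if $s=1$). Within such a group, $\nu'$ is the next value of $\nu$, so the first term telescopes. By (27), it contributes at most $6q\beta/\rho$ to $Q$.
- During a round, $\langle\nu,\bar b_t\rangle=0$ and $|\langle\nu,b_t\rangle|\le\sqrt2$ on $I$. Hence $\langle\nu,Z_I(k_1)\rangle$ exceeds the average of $\langle\nu,Z_I(k)\rangle$ over the round by at most $3T_s^2$. By (28), the second term contributes at most $(1-\cos\theta)(3\beta+q/2)$.
- By (29), the third term contributes $-q\sin\theta/6$ in expectation.

Comparing with (25) and using $1-\cos\theta\le\theta^2/2$, we find

$$q\Big(\frac{\sin\theta}6-\frac{\theta^2}4\Big)-\varepsilon\le\beta\Big(\frac{12q}\rho+\frac{3\theta^2}2\Big)\le\frac{72\beta}{K^2}.$$

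Since $8\pi\varepsilon/q\le\theta\le0.1$, the left side is at least $q\theta/8-\varepsilon\ge2\varepsilon$. Finally, $K\ge\frac{64}{65}\cdot\frac q{4\varepsilon}$, so $\beta\ge\varepsilon K^2/36\ge q^2/(600\varepsilon)$. ∎

**Corollary 4.1** *There are absolute constants $c,C,N_0>0$ such that, for $\varepsilon\in(0,1/2]$ and $N\ge\max\{N_0,\varepsilon^{-4}\}$,*

$$\frac c\varepsilon\left(\frac{\log N}{\log(\varepsilon^{-1}\log N)}\right)^{2}\ \le\ \beta^*(N,\varepsilon)\ \le\ \frac C\varepsilon\,\log^2N .$$

**Proof.** The upper bound follows from Theorem 4.2. For the lower bound, let $q\ge1$ be the largest integer with $(q/\varepsilon)^{4q}\le N$. The condition $q\ge256\varepsilon$ is automatic if $\varepsilon\le1/256$, and otherwise holds once $N_0$ is large enough. Since $16^q\le N$, we have $q+1\le\log N$. Maximality of $q$ then gives $\log N<8q\log(\varepsilon^{-1}\log N)$, and Theorem 4.3 applies. ∎

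**Remark 4.3** *The proof of Theorem 4.3 uses only $T_0\le N^2$ steps. On this horizon, the explicit mechanism of Theorem 4.1 is already nearly optimal. The lower bound also persists under the full row rank assumption of Blanchini et al. (2019). Indeed, a strategy with storage $\beta$ for $\frac12[\,B\ \ T_0^{-1}I\,]$ keeps the buffers of $B$ within $2\beta+1$ up to time $T_0$.*

**Remark 4.4** *The margin cannot be dropped. With $q=1$ and $\varepsilon=N^{-1/4}\le1/256$, Theorem 4.3 shows that demands which are merely feasible can require storage $N^{1/4}/600$.*

## 5 Applications

### 5.1 Flow networks of arbitrary topology

Consider a single-commodity network with bidirectional links of capacities $C_j\in[C_{\min},C_{\max}]$. Some links may lead to the environment. Let $C(h)$ be the total capacity incident to node $h$, so that the non-zero entries of the normalised matrix are $\pm C_j/C(h)$.

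Any imbalance in the range of $B$, of size at most $C(h)$ at each node, can be routed along a spanning forest. Each link then carries at most $\sum_hC(h)\le2mC_{\max}$. Hence $\chi(B)\le2mC_{\max}/C_{\min}$.

Suppose that each demand can be routed using a fraction $1-\varepsilon$ of the capacities. By Theorem 4.1, the explicit mechanism keeps the physical buffer at node $h$, for all time, within

$$O\!\left(\frac{C(h)}\varepsilon\,\log^2\frac{N\,C_{\max}}{\varepsilon\,C_{\min}}\right)$$

of its nominal level. The graph may contain cycles, and no routes are prescribed.

### 5.2 Comparison with the single-layer saturated law

For the cost $\frac12u^\top u$, the discrete-time scheme of Blanchini et al. (2019), written in the units of (1), is $u=\mathrm{sat}[-\tau B^\top\xi]$. Their Theorem 4.2 states that $u(k)$ converges to the optimum if $B$ has full row rank, $w$ is constant and strictly feasible, and $0<\tau<2/\|B\|_2^2$.

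Take $y$ with $\|B^\top y\|\le1/2$, and let $w=-BB^\top y$. This demand has margin $1/2$, and its optimum $-B^\top y$ is unsaturated. Hence $\xi(k)\to y/\tau$. Let $n$ be even and $m=n+1$.

- For the chain with rows $(u_h-u_{h+1})/2$, take $y_h=\min\{h,n+1-h\}$. Since $\tau<4$, the storage is at least $n/8$.
- For the rows $(u_h-2u_{h+1})/3$ when $h\le n/2$, and $(2u_h-u_{h+1})/3$ when $h>n/2$, take $y_h=\frac34\,2^{\min\{h,n+1-h\}}$. Since $\tau<18/5$, the storage is at least $2^{n/2}/5$.

In both examples, storage $O(\log^2n)$ suffices against *all* time-varying demands with margin $1/2$. For the first, Theorem 4.1 gives this for all time. For the second, Theorem 4.1 gives it on any horizon polynomial in $n$, and Theorem 4.2 gives it for all time.

## 6 Conclusions and Future Work

Under a uniform margin $\varepsilon$, and for large $N\ge\varepsilon^{-4}$, the worst-case storage of network-decentralised control is $\varepsilon^{-1}\log^2N$, up to a factor $O(\log^2(\varepsilon^{-1}\log N))$. The upper bound comes with a nearly optimal average cost, and the agents need not run faster than the plant.

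Several questions remain open. We have not closed the lower-order gap. We do not know whether short messages suffice to remove the condition number on an infinite horizon, or whether incidence matrices admit storage $O(\varepsilon^{-1}\log N)$. Our cost guarantee concerns averages, and does not assert pointwise convergence under a constant demand. Finally, the constants were chosen to simplify the proofs and are large, so a practical implementation would need a sharper tuning.
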